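# A Short Proof of the Hardness of Learning ORs from Label Proportions using Linear Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Saket (NeurIPS 2021) proved the following hardness result for learning from label proportions. Given non-monochromatic bags of size two that are all satisfied by a monotone OR, it is NP-hard to satisfy a $(1/2+\delta)$-fraction of them using any function of constantly many linear threshold functions (LTFs).

We give a short, elementary proof of this theorem at full strength. The main ingredient is a distribution on non-zero boolean vectors under which no homogeneous linear form is likely to have its magnitude in a prescribed range $[a,2a)$. When the labels of a Label Cover instance are encoded by independent samples from it, the weights that any fixed LTF gives to the labels decay geometrically with high probability. The LTF is then essentially determined by a few labels, and standard decoding applies.

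The argument needs no critical index, central limit theorem or concentration inequality. Its only outside inputs are the hardness of ordinary Label Cover and Sperner's theorem.

## 1 Introduction

A *linear threshold function* (LTF) is a classifier $\mathsf{pos}(g(\mathbf x))$, where $g$ is a real affine function and $\mathsf{pos}(z):=\mathbb 1_{\{z>0\}}$. When every training vector carries its own label, linear programming finds a consistent LTF if there is one. In *learning from label proportions* (LLP), the vectors come in *bags* and the learner sees only the average label of each bag.

Saket [11] showed that bags of size two already make the problem hard to approximate. This holds even if the labels come from a monotone OR and the learner may combine several LTFs arbitrarily. The purpose of this paper is to give a simple proof of that theorem.

### 1.1 Previous Work on LLP

The model was formalized by Yu et al. [14]. Alongside the hardness theorem, [11] gave an algorithm that satisfies half the bags of any satisfiable instance with only non-monochromatic bags of size two. The factor $1/2$ is therefore optimal.

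Saket [12] later proved hardness factors of $4/9+o(1)$ for bags of size at most two and $1/q+o(1)$ for bags of size at most $q$. There the unknown classifier is a general LTF rather than an OR. Guruswami and Saket [7] considered an unknown OR, with CNFs of constantly many clauses or DNFs of constant width as hypotheses. These statements do not subsume the theorem of [11], and we know of no earlier proof of it other than the original.

### 1.2 Problem Definition

An instance of LLP-OR, in the special case needed here, is a set of bags $\{\mathbf x,\mathbf x'\}$. Each bag consists of two distinct boolean vectors and has label proportion $1/2$. Such a bag is called *non-monochromatic*, and a $\{0,1\}$-valued function $f$ *satisfies* it if $f(\mathbf x)\ne f(\mathbf x')$.

A *monotone* OR is a disjunction of unnegated coordinates. A *function of $\ell$* LTFs has the form $\varphi(\mathsf{pos}(g_1),\dots,\mathsf{pos}(g_\ell))$ for an arbitrary $\varphi:\{0,1\}^\ell\to\{0,1\}$.

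### 1.3 Our Results

We give a new proof of the following.

**Theorem 1.1** ([11, Theorem 1.2]). *Fix $\ell\in\mathbb Z^+$ and $\delta>0$. Given non-monochromatic bags of size two that are all satisfied by some monotone OR, it is NP-hard to find a function of $\ell$ LTFs that satisfies a $(1/2+\delta)$-fraction of them.*

Our reduction is deterministic, and it outputs an unweighted set of distinct bags.

**Previous Related Work.** The proof in [11] follows the approach of Feldman et al. [5] and Ghoshal and Saket [6]. It splits each linear form at its critical index, truncates the irregular part, and applies one- and multi-dimensional Berry–Esseen theorems to the regular part. Our gadget leaves no regular part to analyze.

Several of our ingredients are borrowed.

- From [11] we keep the complementary sets $J,\bar J$ that define a bag, the replacement of each label by a block of coordinates (used earlier in [6]), and the final averaging argument. That paper also observes that random magnitudes would help if the coordinates could be real.
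- Sampling at a random scale, so that few scales are borderline, appears in [7], whose reduction builds on Khot and Saket [9].
- The Littlewood–Offord–Erdős lemma [3] was used for hardness of learning in [6].
- That an LTF with rapidly decaying weights is nearly determined by its leading coordinates is familiar from Servedio [13] and from [5].
- Smooth Label Cover, and its construction using dummy questions, are due to Khot [8].

Our contribution is the boolean gadget of Lemma 3.2 and its use to force geometric decay of all the weights.

### 1.4 Overview of Hardness Result

**First Cut Approach.** Take one coordinate for each pair $(v,i)$ of a Label Cover vertex and a label. Choose a vertex $u$, two neighbors $v,w$, and a random set $J$ of labels of $u$. The first point of the bag switches on the labels of $v$ that project into $J$. The second switches on the labels of $w$ that project into the complement $\bar J$. The OR given by a satisfying labeling accepts exactly one of the two points.

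This test is sound against classifiers that depend on only a few labels of each vertex. Unless the relevant labels of $v$ and $w$ have a common projection, the two values are independent, and on average they differ at most half the time. As noted in [11], however, the test is defeated by a majority, which weighs all labels equally.

**Final Dictatorship Test.** We prevent an LTF from weighing labels equally, or even comparably. Each label $i$ gets a block of $Q$ coordinates, and switching it on means setting a random non-empty subset $A_i$ of the block to $1$. The effective weight of $i$ is the sum $y_i$ of the LTF's coefficients over $A_i$.

We choose the size of $A_i$ at a random scale. Whatever the coefficients are, with high probability no two non-zero $|y_i|$ are then within a factor of two of each other. The $K$ largest weights now decide the value of the LTF except with probability $2^{-K}$, which returns us to the sound case.

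The block size $Q$ grows with the number of labels, but $K$ does not. Only $K$ enters the decoding, so the choice of parameters is not circular.

## 2 Smooth Label Cover and Statement of Hardness Reduction

**Definition 2.1.** A *Label Cover* instance $\mathcal L$ is a bi-regular bipartite graph $(V,U,E)$ with a surjection $\pi_e:[M]\to[m]$ for each edge $e$. A labeling $\sigma$ maps $V$ to $[M]$ and $U$ to $[m]$. It *satisfies* $e=(v,u)$ if $\pi_e(\sigma(v))=\sigma(u)$. We write $\mathrm{val}(\mathcal L)$ for the largest fraction of edges satisfied by a labeling.

The instance is *$R$-smooth* if, for every $v\in V$ and distinct $i,i'\in[M]$, a uniformly random edge $e$ at $v$ has $\Pr[\pi_e(i)=\pi_e(i')]\le 1/R$.

We use the standard hardness of Label Cover, which follows from the PCP theorem [1, 2] and parallel repetition [10] of the clause-variable game for 3SAT-5 [4]:

> For every $\gamma>0$ there are constants $M_0,m_0\ge2$ such that it is NP-hard to distinguish $\mathrm{val}(\mathcal L_0)=1$ from $\mathrm{val}(\mathcal L_0)\le\gamma$ on instances $\mathcal L_0$ with label sets $[M_0]$ and $[m_0]$.

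The smooth version is also well known. We include its short derivation.

**Theorem 2.2** (Khot [8]). *For all $\gamma>0$ and $R\in\mathbb Z^+$ there are constants $M\ge R$ and $m$ such that it is NP-hard to distinguish $\mathrm{val}(\mathcal L)=1$ from $\mathrm{val}(\mathcal L)\le\gamma$ on $R$-smooth instances with label sets $[M]$ and $[m]$.*

*Proof.* Let $\mathcal L_0$ be as above, with graph $(V_0,U_0,E_0)$. Let $V=V_0^R$, and let $U$ consist of the $R$-tuples with one entry in $U_0$ and the rest in $V_0$. A label of a tuple is a tuple of labels of its entries, so $M=M_0^R\ge R$.

For each $r\in[R]$ and $(v_r,u)\in E_0$, join $(v_1,\dots,v_R)$ to the tuple obtained by replacing its $r$th entry with $u$. The projection on this edge applies $\pi_{(v_r,u)}$ in position $r$ and the identity elsewhere. The graph is bi-regular and the projections are surjective. Two labels that differ in position $r_0$ can have the same projection only if $r=r_0$, so the instance is $R$-smooth.

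A labeling satisfying all of $\mathcal L_0$, applied entrywise, satisfies all the new edges. Conversely, fixing $r$ and the entries outside position $r$ partitions the new edges into copies of $E_0$. On each copy, the $r$th components of the labels form a labeling of $\mathcal L_0$, and this labeling satisfies every edge whose copy is satisfied. Hence $\mathrm{val}(\mathcal L)\le\mathrm{val}(\mathcal L_0)$. $\square$

Our reduction has the following guarantees.

**Theorem 2.3.** *For all $\ell\in\mathbb Z^+$ and $\delta\in(0,1)$ there are $R\in\mathbb Z^+$ and $\gamma>0$ such that the following holds. For any constants $M\ge R$ and $m$, there is a polynomial time reduction from $R$-smooth instances $\mathcal L$ with label sets $[M],[m]$ to sets $\mathcal I$ of non-monochromatic bags of size two, with these properties.*

- (Completeness) *If $\mathrm{val}(\mathcal L)=1$, a monotone OR satisfies every bag of $\mathcal I$.*
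- (Soundness) *If $\mathrm{val}(\mathcal L)\le\gamma$, every function of $\ell$ LTFs satisfies less than a $(1/2+\delta)$-fraction of the bags of $\mathcal I$.*

Theorem 1.1 follows, since counting the bags satisfied by a learner's output would distinguish the two cases of Theorem 2.2.

## 3 Preliminaries for Hardness Result

**Lemma 3.1** (Littlewood–Offord–Erdős [3]). *Suppose at least $h\ge1$ of the reals $c_1,\dots,c_N$ have absolute value at least $b>0$. For uniform $\xi\in\{0,1\}^N$, the sum $\sum_q c_q\xi_q$ lies in any given half-open interval of length $b$ with probability at most $1/\sqrt h$.*

*Proof.* Fix all the bits except those of $h$ such coefficients. We may assume these coefficients are positive, by replacing $\xi_q$ with $1-\xi_q$ where necessary and translating the interval. The subsets of them whose sums fall in the interval then form an antichain. By Sperner's theorem, an antichain of subsets of an $h$-set has at most $\binom{h}{\lfloor h/2\rfloor}\le 2^h/\sqrt h$ members. $\square$

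### 3.1 Subsets at a Random Scale

Given an integer $T\ge2$, put
$$N_0:=T,\qquad N_t:=N_{t-1}^6\quad(1\le t\le T),\qquad Q:=N_T.$$
For $0\le t\le T$, cut $[Q]$ into consecutive intervals of length $N_t$, and let $I_t(q)$ be the one containing $q$. Thus $I_0(q)\subseteq I_1(q)\subseteq\dots\subseteq I_T(q)$.

A *seed* is a triple $(t,q,S)$ in $\Omega:=[T]\times[Q]\times 2^{[Q]}$. It defines the non-empty set
$$A:=\{q\}\cup\big(S\cap I_t(q)\big). \tag{1}$$

**Lemma 3.2.** *For every $\mathbf c\in\mathbb R^Q$ and $a>0$, the sum $y:=\sum_{q'\in A}c_{q'}$ given by a uniformly random seed satisfies*
$$\Pr\big[a\le|y|<2a\big]\le 4/T .$$

*Proof.* Say that $q$ is *heavy at level $r$* if $I_r(q)$ contains an index $q'$ with $|c_{q'}|\ge a/N_r$. If $q$ is heavy at one level, it is heavy at all higher levels. For the sampled $t$, write $n:=N_{t-1}\ge T$, and call an index $q'$ *large* if $|c_{q'}|\ge a/n$.

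Suppose $a\le|y|<2a$. Since $A\subseteq I_t(q)$ has at most $N_t$ elements, $q$ is heavy at level $t$. So one of the following three events occurs.

1. *$q$ is heavy at level $t$ but not at level $t-1$.* For each $q$ this holds for at most one $t$, so its probability is at most $1/T$.

2. *$q$ is heavy at level $t-1$, and $I_t(q)$ has at most $n^4$ large indices.* Condition on $t$ and on an interval $I_t(q)$ with at most $n^4$ large indices. Then $I_{t-1}(q)$ is uniform among $n^5$ disjoint subintervals, of which at most $n^4$ contain a large index. So the probability is at most $1/n\le1/T$.

3. *$I_t(q)$ has more than $n^4$ large indices, and $a\le|y|<2a$.* Condition on $t$ and $q$ satisfying the first requirement. The elements of $I_t(q)\setminus\{q\}$ join $A$ independently with probability $1/2$, and at least $n^4$ of them are large. The set $(-2a,-a]\cup[a,2a)$ is a union of $2n$ half-open intervals of length $a/n$. By Lemma 3.1, the probability is at most $2n/n^2\le 2/T$.

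Adding the three bounds proves the lemma. $\square$

### 3.2 Thresholds with Separated Weights

Call a sequence of reals *separated* if it can be ordered so that $|y_i|\ge2|y_{i+1}|$ for all $i$. Zeros are allowed.

**Lemma 3.3.** *Let $y_1,\dots,y_M$ be separated and so ordered, let $\theta\in\mathbb R$, and let $1\le K\le M$. For all but at most one prefix $(z_1,\dots,z_K)\in\{0,1\}^K$, the value $\mathsf{pos}(\theta+\sum_{i=1}^M y_iz_i)$ does not depend on the remaining bits $z_{K+1},\dots,z_M$.*

*Proof.* If $y_K=0$, the remaining weights vanish and there is nothing to prove. Otherwise $|y_i|>\sum_{i'>i}|y_{i'}|$ for every $i\le K$. Given two distinct prefixes, apply this at the first position where they differ. It shows that every sum extending one of the prefixes exceeds every sum extending the other. So at most one prefix has extensions on both sides of the threshold. $\square$

## 4 Hardness Reduction and Proof of Theorem 2.3

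Set
$$\varepsilon:=\frac\delta8,\qquad K:=\Big\lceil\log_2\frac\ell\varepsilon\Big\rceil,\qquad R:=\Big\lceil\frac{(\ell K)^2}{\varepsilon}\Big\rceil,\qquad \gamma:=\frac{\varepsilon}{(\ell K)^2}.$$
Let $\mathcal L$ be an $R$-smooth instance with $M\ge R$, so that $M\ge K$. Take $Q$ and $\Omega$ from Section 3.1 with $T:=\lceil4\ell M^2/\varepsilon\rceil$.

A *view at $u\in U$* is a pair $\alpha=(e,\omega)$, where $e=(v,u)$ is an edge and $\omega\in\Omega^M$ lists one seed for each label. By (1), $\omega$ defines non-empty sets $A_1,\dots,A_M\subseteq[Q]$.

**Variables.** There is a coordinate $X_{v,i,q}$ for each $(v,i,q)\in V\times[M]\times[Q]$. There is also a *tag* coordinate for each view, whose only role is to keep the bags distinct.

**Points.** For a view $\alpha=(e,\omega)$ with $e=(v,u)$, and a set $J\subseteq[m]$, the boolean vector $\mathbf x(\alpha,J)$ is $1$ exactly on the tag of $\alpha$ and on
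$$\{X_{v,i,q}\ :\ \pi_e(i)\in J,\ q\in A_i\}.$$

**Bags.** The instance $\mathcal I$ is the support of the following distribution $\mathcal D$.

> 1. Pick a uniformly random $u\in U$.
> 2. Pick two independent, uniformly random views $\alpha,\beta$ at $u$.
> 3. Pick a uniformly random $J\subseteq[m]$, and let $\bar J:=[m]\setminus J$.
> 4. Return the bag $\{\mathbf x(\alpha,J),\ \mathbf x(\beta,\bar J)\}$ with label proportion $1/2$.

Since $M,m,Q$ and $|\Omega|$ are constants, $\mathcal I$ can be listed in polynomial time.

The vector $\mathbf x(\alpha,J)$ determines $\alpha$ through its tag. It also determines $J$, because $\pi_e$ is surjective and the sets $A_i$ are non-empty. So each bag has two distinct points and arises from exactly two outcomes, $(\alpha,\beta,J)$ and $(\beta,\alpha,\bar J)$. By regularity all outcomes are equally likely. Hence $\mathcal D$ is uniform on $\mathcal I$, and each of $\alpha,\beta$ is uniform among all views.

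### 4.1 Proof of Completeness of Theorem 2.3

Let $\sigma$ satisfy every edge, and consider the monotone OR
$$\bigvee_{v\in V}\ \bigvee_{q\in[Q]}X_{v,\sigma(v),q}.$$
Let $\alpha$ be a view with edge $e=(v,u)$. Since $A_{\sigma(v)}\neq\emptyset$, the OR accepts $\mathbf x(\alpha,J)$ exactly when $\pi_e(\sigma(v))=\sigma(u)$ lies in $J$. Exactly one of $J,\bar J$ contains $\sigma(u)$, so every bag is satisfied.

### 4.2 Proof of Soundness of Theorem 2.3

Assume $\mathrm{val}(\mathcal L)\le\gamma$, and let $f=\varphi(\mathsf{pos}(g_1),\dots,\mathsf{pos}(g_\ell))$. Write $c_{s,v,i,q}$ for the coefficient of $X_{v,i,q}$ in $g_s$. For a view $\alpha=(e,\omega)$ with $e=(v,u)$,
$$g_s(\mathbf x(\alpha,J))=\theta_{s,\alpha}+\sum_{i=1}^M y_{s,i}\,\mathbb 1_{\{\pi_e(i)\in J\}},\qquad\text{where}\quad y_{s,i}:=\sum_{q\in A_i}c_{s,v,i,q}. \tag{2}$$
Here $\theta_{s,\alpha}$ is the constant term of $g_s$ plus the coefficient of the tag of $\alpha$. The weights $y_{s,i}$ depend on $v$ and $\omega$, but not on which edge at $v$ was chosen.

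For each $s\in[\ell]$, take the $K$ labels $i$ with the largest $|y_{s,i}|$, breaking ties by index. Let $L(v,\omega)$ be the union of these $\ell$ sets, so that $1\le|L(v,\omega)|\le\ell K$. Define
$$P_\alpha:=\pi_e\big(L(v,\omega)\big),\qquad f_\alpha(J):=f\big(\mathbf x(\alpha,J\cap P_\alpha)\big).$$
The next two lemmas show that $f_\alpha$ approximates $f$, and that $P_\alpha$ and $P_\beta$ rarely meet.

**Lemma 4.1.** *For a uniform view $\alpha$ and an independent uniform $J\subseteq[m]$,*
$$\Pr\big[f(\mathbf x(\alpha,J))\ne f_\alpha(J)\big]\le3\varepsilon.$$

*Proof.* Fix $v$. The edge $e$ at $v$ and the $M$ seeds in $\omega$ are then uniform and independent.

If $(y_{s,i})_{i\in[M]}$ is not separated, then $0<|y_{s,i'}|\le|y_{s,i}|<2|y_{s,i'}|$ for some $i\ne i'$. For fixed $s,i,i'$, condition on $A_{i'}$. If $y_{s,i'}\neq0$, Lemma 3.2 with $a=|y_{s,i'}|$ bounds the probability of this event by $4/T$. So all $\ell$ sequences are separated, except with probability $4\ell M^2/T\le\varepsilon$.

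The set $L(v,\omega)$ does not depend on $e$. By smoothness, $\pi_e$ is therefore injective on it, except with probability $(\ell K)^2/R\le\varepsilon$.

Fix a view with both properties. The bits $\mathbb 1_{\{\pi_e(i)\in J\}}$ for $i\in L(v,\omega)$ are independent and uniform, and they do not change when $J$ is replaced by $J\cap P_\alpha$. By (2) and Lemma 3.3, this replacement changes each $\mathsf{pos}(g_s)$ with probability at most $2^{-K}$. It therefore changes $f$ with probability at most $\ell2^{-K}\le\varepsilon$. $\square$

**Lemma 4.2.** *Under $\mathcal D$, $\ \Pr[P_\alpha\cap P_\beta\ne\emptyset]\le\varepsilon$.*

*Proof.* Label the vertices of $\mathcal L$ independently as follows.

- For $v\in V$, pick a uniform $\omega_v\in\Omega^M$ and then a uniform label from $L(v,\omega_v)$.
- For $u\in U$, pick a uniform view $\beta_u$ at $u$ and then a uniform label from $P_{\beta_u}$.

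For a uniform edge $e=(v,u)$, the views $\alpha=(e,\omega_v)$ and $\beta=\beta_u$ have the same joint distribution as in $\mathcal D$. Given views for which $P_\alpha$ meets $P_\beta$, the edge $e$ is satisfied with probability at least $1/(\ell K)^2$. Hence
$$\Pr[P_\alpha\cap P_\beta\ne\emptyset]\le(\ell K)^2\,\mathrm{val}(\mathcal L)\le\varepsilon.\qquad\square$$

To finish, let $p_\alpha:=\mathsf E_J[f_\alpha(J)]$, and let $p_u$ be the average of $p_\alpha$ over the views at $u$. For fixed $\alpha,\beta$ with $P_\alpha\cap P_\beta=\emptyset$, the bits $f_\alpha(J)$ and $f_\beta(\bar J)$ depend on disjoint parts of $J$. They are thus independent, with means $p_\alpha$ and $p_\beta$. Using Lemma 4.2, and then the independence of $\alpha$ and $\beta$ given $u$,
$$
\begin{aligned}
\Pr_{\mathcal D}\big[f_\alpha(J)\ne f_\beta(\bar J)\big]
&\le\varepsilon+\mathsf E\big[p_\alpha(1-p_\beta)+p_\beta(1-p_\alpha)\big]\\
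&=\varepsilon+\mathsf E_u\big[2p_u(1-p_u)\big]\ \le\ \tfrac12+\varepsilon .
\end{aligned}
$$
Applying Lemma 4.1 to both $(\alpha,J)$ and $(\beta,\bar J)$ gives
$$\Pr_{\mathcal D}\big[f(\mathbf x(\alpha,J))\ne f(\mathbf x(\beta,\bar J))\big]\le\tfrac12+7\varepsilon<\tfrac12+\delta .$$
The left side is the fraction of bags of $\mathcal I$ that $f$ satisfies. This proves Theorem 2.3, and with it Theorem 1.1. $\square$

## 5 Conclusions and Future Work

Encoding each label by a subset at a random scale makes an LTF behave, at each vertex, like a function of a few labels. The theorem of [11] then follows by standard decoding, and passing from one LTF to $\ell$ of them costs only a union bound.

The price is the block size $Q=T^{6^T}$, which is far larger than the one in [11]. This does not affect Theorem 1.1, where $\ell$ and $\delta$ are constants. A more economical form of Lemma 3.2 would be useful for letting them vary with the input size. It would also be interesting to see whether the same gadget shortens the proofs in [5, 6], or extends to polynomial threshold functions.
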